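# Split: How Much Can Integration-Resistant Block Building Pay Its Builders?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boost+ runs competing block-building algorithms on a common pool of bundles and pays the winning builder its margin over the next best block. A builder can widen that margin by improving its algorithm, or by *integrating* with searchers whose bundles then fail under every rival. Boost+ is known to resist integration only for conflict-free bundles. We ask what share of the margin a budget-balanced mechanism can guarantee if integration must be unprofitable for *every* bundle.

We hold bids fixed and assume that algorithms are *regular*: withholding bundles never helps an algorithm, and costs it at most what those bundles paid. Against a single integrating bundle, the optimal share is exactly $1/2$. Against groups of $c\ge2$ bundles, with arbitrarily many builders, the optimal share among mechanisms that pay only the winner lies between $1/(c+1)$ and $1/c$. Paying losing builders avoids this collapse. We give an explicit mechanism that resists groups of every size and guarantees the share $\sqrt2-1$ for any number of builders.

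## I. Introduction

Most Ethereum blocks are assembled by a few builders from bundles that searchers supply. Exclusive access to those bundles is a known source of concentration [2]. A recent measurement attributes about 71% of builders' trading-related revenue to exclusive order flows [3].

Zhang, Yang, Nayak and Zhang [1] respond with Boost+, in which a trusted execution environment (TEE) runs every builder's algorithm on the same bundles. They observe that integration survives this change, because a bundle can detect its partner's run and revert in all others. They prove that a *conflict-free* bundle, which interacts with no other, cannot profit in this way [1, Thm. 7]. Bundles that compete for an opportunity are not covered.

The obstacle is the builder's reward. If only one algorithm extracts value from a bundle, that algorithm may be better, or the bundle may be refusing to work for anyone else. The outputs look the same in both cases. This leads to our question: *how much can a mechanism pay for a better algorithm without also paying for exclusivity?*

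**Our approach.** We measure a mechanism by its *share*, the fraction of its winning margin that a builder is guaranteed. Boost+ has share 1, and a mechanism that never pays builders has share 0. Refunds must offset whatever searchers could gain by integrating, and refunds and rewards are both funded by one block. We study how large a share this budget allows.

### A. Overview of our results

Table I summarizes the bounds. They concern regular algorithms and integration at fixed bids, both defined in §III.

**Table I.** The optimal share with $n\ge2$ builders.

| Integrating bundles | Only the winner is paid | Losers may be paid |
|---|---|---|
| One | exactly $\frac12$ | exactly $\frac12$ |
| At most $c$, for $c\ge2$ | between $\frac1{1+\min\{c,n\}}$ and $\frac{n+c-2}{nc}$ | between $\sqrt2-1$ and $\frac12$ |
| Any number | between $\frac1{n+1}$ and $\frac1n$ | between $\sqrt2-1$ and $\frac12$ |

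**Contributions.** In this setting we give three mechanisms.

- **Split** extends integration-resistance to conflicting bundles, one bundle at a time, with the optimal share $1/2$ (Theorems 1 and 3). The upper bound shows that no change to the refunds alone can do this for Boost+.
- **Rank** resists groups and pays only the winner. Its share $\Theta(1/\min\{c,n\})$ is optimal up to a constant among such mechanisms (Theorems 4 and 5).
- **Smooth** also pays losing builders. It resists all groups with share $\sqrt2-1$, which is more than 82% of what is possible against a single bundle (Theorem 6).

## II. Background

A *bundle* is an atomic sequence of transactions. Its bid in a block may depend on the state in which it executes. The *value* of a block is the sum of the bids in it.

Boost+ obtains one candidate block from a built-in *baseline* algorithm and one from each builder's algorithm. Builders compete in a second-price auction whose reserve is the baseline's value, so a truthful winner keeps its entire margin. Conflict-free bundles are refunded in full. Every other bundle receives a VCG refund computed from the baseline alone.

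**Example 1.** A bundle worth 1 conflicts with some worthless bundles. The baseline misses it, and two builders include it. The builders tie, so Boost+ gives nothing to them or to the searcher. If the searcher integrates with one builder, that builder's margin becomes 1 and the pair takes the whole block value.

## III. Overview and Modeling

### A. Game Theoretic Model

Let $M$ be the set of bundles. Algorithm $0$ is the baseline, and algorithms $1,\dots,n$ belong to builders, where $n\ge2$.

For $L\subseteq M$, consider the block that algorithm $k$ outputs when the bundles outside $L$ act as no-ops. Let $p_{ik}(L)\ge0$ be the bid of bundle $i$ in this block, with $p_{ik}(L)=0$ for $i\notin L$. Let $W_k(L)=\sum_i p_{ik}(L)$.

An *instance* is the family of functions $p_{ik}(\cdot)$. We omit the argument when $L=M$, and write $W=(W_0,\dots,W_n)$ and $F=\max_kW_k$.

**Definition 1 (Integration).** When a set $C\subseteq M$ integrates with builder $j$, the instance changes to
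$$\tilde p_{ij}(L)=p_{ij}(L),\qquad \tilde p_{ik}(L)=p_{ik}(L\setminus C)\quad(k\ne j).$$
A tilde always marks a quantity after integration.

This is the notion of [1], extended to sets. The result is itself an instance, identical to one in which the rivals merely overlook $C$.

**Definition 2 (Regularity).** Algorithm $k$ is *regular* if, for all $C\subseteq L\subseteq M$,
$$W_k(L)-\sum_{i\in C}p_{ik}(L)\ \le\ W_k(L\setminus C)\ \le\ W_k(L).\tag{1}$$
An instance is regular if all its algorithms are.

Applying (1) to subsets of $M\setminus C$ shows that integration preserves regularity. Two families of regular instances are useful.

- *Range maximizers.* Each algorithm maximizes the total bid over a fixed set of blocks that is closed under deleting bundles, and deleting a bundle never lowers another bundle's bid. The right inequality in (1) holds because fewer blocks are available. The left one holds because the algorithm could delete $C$ from its previous output. This family allows arbitrary mutual exclusions and capacity constraints.
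- *Additive instances.* Here $p_{ik}(L)=p_{ik}$ whenever $i\in L$. Our upper bounds use only these.

### B. Block-building Mechanism

A *mechanism* receives an instance, selects a candidate block of value $F$, and collects the bids in that block. It pays refunds $r_i\ge0$ to bundles and rewards $s_j\ge0$ to builders, subject to budget balance:
$$\sum_i r_i+\sum_j s_j\le F.$$
The proposer receives the remainder. Builders need not bid, since the TEE can evaluate their blocks.

A truthful searcher's value and bid cancel, so its utility is $r_i$ whichever block is selected. Builder $j$'s utility is $s_j$.

**Definition 3.** The following properties are required on all regular instances.

- *Share $\alpha$:* every builder has $s_j\ge\alpha\,(W_j-\max_{k\ne j}W_k)^+$. The quantity multiplying $\alpha$ is the builder's *margin*.
- *$c$-resistance:* for every builder $j$ and every $C$ with $|C|\le c$, integrating $C$ with $j$ does not increase $s_j+\sum_{i\in C}r_i$.
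- *Winner-only:* $s_j=0$ whenever $W_j<F$.

A set $C$ may represent several searchers or one searcher with several bundles. Resistance holds bids and algorithms fixed. The guarantee of [1] for conflict-free bundles also allows misreporting and needs no regularity. We treat misreporting in Theorem 2.

**Remark 1 (Some restriction is necessary).** Take $n$ bundles that each pay $1/n$ in every builder's block if all are available, and nothing otherwise. Let the baseline be empty. Integrating bundle $j$ with builder $j$ creates margin 1, so $r_j+s_j\ge\alpha$ for each $j$. If such instances were admitted, even 1-resistance would force $\alpha\le1/n$.

## IV. Mechanism

### A. The Split Mechanism

For $z\in\mathbb R^{n+1}$, let $\Phi(z)$ be the average of the two largest entries of the list
$$(z_0,z_0,z_1,\dots,z_n).$$
The baseline is listed twice because it receives no reward. The function $\Phi$ is nondecreasing, and it equals the largest average of any two positions in the list.

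> **Mechanism Split**
>
> 1. Run all algorithms and select a block of value $F$.
> 2. For each bundle $i$ and algorithm $k$, let $H_{ik}$ be the point of $[W_k-p_{ik},\,W_k]$ nearest to $W_k(M\setminus\{i\})$. Write $H_i=(H_{i0},\dots,H_{in})$.
> 3. Pay builder $j$ the reward $s_j=(W_j-\Phi(W))^+$.
> 4. Refund $r_i=\Phi(W)-\Phi(H_i)$ to bundle $i$.

Thus the winning builder buys the block at the average of the two best values. Each searcher is refunded its marginal contribution to that price.

In Example 1, the searcher now receives 1. After integration, the searcher and the builder receive $1/2$ each, so the pair gains nothing. A conflict-free bundle appended to every candidate is refunded in full, as in Boost+.

### B. Analysis of Split

**Theorem 1 (Resistance for conflicting bundles).** Split has nonnegative payments and is budget-balanced on every instance. It is winner-only, has share $1/2$, and is 1-resistant on regular instances.

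*Proof.* If builder $j$ has positive margin, the two largest entries are $W_j$ and $\max_{k\ne j}W_k$, so $s_j$ is half the margin. Otherwise two entries are at least $W_j$, so $s_j=0$. If no builder has positive margin, then $\Phi(W)=F$. In all cases,
$$\sum_js_j=F-\Phi(W).\tag{2}$$

Since $H_i\le W$, refunds are nonnegative. Let $k$ and $l$ be the algorithms at the two largest positions, where possibly $k=l=0$. Then
$$\Phi(H_i)\ge\tfrac12(H_{ik}+H_{il})\ge\Phi(W)-\tfrac12(p_{ik}+p_{il}).$$
Summing over $i$ gives $\sum_ir_i\le\frac12(W_k+W_l)=\Phi(W)$. Together with (2), this is budget balance.

For resistance, note that
$$s_j+r_i=\max\{W_j,\Phi(W)\}-\Phi(H_i).\tag{3}$$
Let $i$ integrate with $j$. Then $W_j$ and $H_{ij}$ are unchanged. For $k\ne j$, we have $\tilde p_{ik}=0$, and regularity gives
$$\tilde H_{ik}=\tilde W_k=W_k(M\setminus\{i\})=H_{ik}\le W_k.$$
So the first term of (3) cannot rise, and the second is unchanged. ∎

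**Remark 2 (Irregular algorithms).** The proof assumes nothing about the partner's algorithm. If the rivals violate (1) by at most $\eta$, then $\tilde W_k\le W_k+\eta$ and $\tilde H_{ik}\ge H_{ik}-\eta$. By (3), integration then gains at most $2\eta$.

Next we let the searcher change its bid as well.

**Theorem 2 (Misreporting).** Suppose the instance consists of range maximizers as in §III-A. Fix the algorithms and the bids of all bundles except $i$. Let $s_j$ be the rewards, and $g=\sum_js_j$ their total, when $i$ bids truthfully and does not integrate. Under any other nonnegative bid function, with or without integration, searcher $i$ gains at most $g$, and any pair $(i,j)$ gains at most $g-s_j$.

In particular, the searcher and the winning builder have no jointly profitable deviation of this kind. If the baseline wins, no pair containing $i$ has one.

*Proof.* The numbers $W_k(M\setminus\{i\})$ do not depend on $i$'s strategy. The argument for (1) with $C=\{i\}$ places no condition on $i$'s bids, so $H_{ik}=W_k(M\setminus\{i\})$ under every strategy.

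Let $v_i$ be the true valuation, let $b_l$ be the other bid functions, and put $V(B)=v_i(B)+\sum_{l\ne i}b_l(B)$. Suppose a strategy leads to block $B'$ and rewards $s'_j$ with total $g'$. By (2), the searcher's utility is
$$V(B')-g'-\Phi(H_i).$$
Truthful participation selects a block maximizing $V$ over the union of the ranges, and $B'$ lies in that union. So the searcher gains at most $g-g'\le g$. The pair gains at most $(g-s_j)-(g'-s'_j)\le g-s_j$. ∎

**Theorem 3 (One half is optimal).** Every 1-resistant mechanism has share at most $1/2$, even on additive instances and even if it may pay losing builders.

*Proof.* Take two bundles with $p_{11}=p_{22}=1$ and all other payments zero, so $F=1$. If bundle 1 integrates with builder 2, that builder's margin becomes 1. Hence $r_1+s_2\ge\alpha$ in the original instance. Symmetrically, $r_2+s_1\ge\alpha$. Budget balance gives $2\alpha\le1$. ∎

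## V. Integration by Groups

A group has an option that a single bundle lacks. One member can weaken the rivals until the other members become pivotal, at which point the mechanism has to refund all of them.

### A. Paying Only the Winner

**Theorem 4.** Every winner-only, $c$-resistant mechanism for $n$ builders has share
$$\alpha\le\frac{n+c-2}{nc},$$
even on additive instances.

*Proof.* Fix $\varepsilon\in(0,1)$ and let the baseline be empty. For each builder $j$, create

- a set $E_j$ of $c-1$ bundles, each paying 1 in block $j$ and nothing elsewhere;
- a bundle $\kappa_j$ paying $\varepsilon$ in block $j$ and 1 in every other builder's block.

Every builder's block has value $F=n+c-2+\varepsilon$.

Fix $j$, let $k$ be the next builder in cyclic order, and put $C_j=E_j\cup\{\kappa_k\}$. Integrate $C_j$ with $j$. Block $j$ keeps value $F$, block $k$ falls to $F-\varepsilon$, and all other blocks have value at most $F-1$. Since builder $k$ loses, $\tilde s_k=0$.

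In this new instance, each $i\in C_j$ pays 1 in block $j$ and nothing elsewhere. Integrating $i$ with $k$ would lower block $j$ to $F-1$ and give $k$ margin $1-\varepsilon$. Resistance at the new instance therefore forces
$$\tilde r_i=\tilde r_i+\tilde s_k\ge\alpha(1-\varepsilon).$$
Resistance at the original instance now gives
$$s_j+\sum_{i\in C_j}r_i\ge c\,\alpha(1-\varepsilon).$$
The sets $C_j$ are disjoint, so summing over $j$ yields $nc\,\alpha(1-\varepsilon)\le F$. Let $\varepsilon\to0$. ∎

The bound tends to $1/c$ as $n\to\infty$ and to $1/n$ as $c\to\infty$. The next mechanism achieves at least $1/(c+1)$ and at least $1/(n+1)$.

Rank the $n+1$ blocks by decreasing value, breaking ties by index, and let $\pi(k)\ge1$ be the rank of block $k$. Let $N(t)=|\{k:W_k>t\}|$. Put $\alpha=1/(1+\min\{c,n\})$ and define the nonincreasing weights
$$w_1=w_2=\alpha,\qquad w_{h+1}=(1-1/c)\,w_h\quad(h\ge2).$$
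Call a bundle *solo* if it pays a positive amount in exactly one candidate block.

> **Mechanism Rank**
>
> 1. Select a block of value $F$ and pay each builder $\alpha$ times its margin.
> 2. If bundle $i$ is solo and pays in block $k$, refund $r_i=\int_{W_k-p_{ik}}^{W_k}w_{N(t)}\,dt$.
> 3. Otherwise refund $r_i=\sum_kw_{\pi(k)}\,p_{ik}$.

**Theorem 5.** Rank is budget-balanced and winner-only, has share $1/(1+\min\{c,n\})$, and is $c$-resistant on regular instances.

*Proof sketch.* After integration, each member of the group is solo or pays nothing. At each level $t$, we compare what the group gains from having fewer blocks above $t$ with the refunds it forfeits by pushing those blocks below $t$. The geometric weights make the forfeited amount at least as large. Appendix A-A gives the full proof.

Taking $c=|M|$ gives resistance to all groups with share at least $1/(n+1)$.

### B. Paying Losing Builders

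The proof of Theorem 4 relies on a builder who loses narrowly receiving nothing. We now let rewards vary gradually with the values of all blocks. Define
$$T_W(t)=\sum_{k:\,W_k>t}\Bigl(1-\frac t{W_k}\Bigr),$$
which measures how much competition lies above level $t$. With $\beta=1-1/\sqrt2$, let
$$u(\tau)=\begin{cases}\beta\,(1+\sqrt2-\tau),&0\le\tau\le\sqrt2,\\ \beta\,e^{\sqrt2-\tau},&\tau\ge\sqrt2,\end{cases}\qquad \ell(\tau)=-u'(\tau)=\beta\min\{1,e^{\sqrt2-\tau}\}.$$

> **Mechanism Smooth**
>
> 1. Select a block of value $F$.
> 2. For $k=0,\dots,n$, set the rate $\rho_k=\int_0^1x\,\ell(T_W(xW_k))\,dx$.
> 3. Refund $r_i=\sum_k\rho_k\,p_{ik}$ to bundle $i$.
> 4. Pay builder $j$ the reward $s_j=\int_0^{W_j}u(T_W(t))\,dt-\rho_jW_j$.

**Theorem 6 (A constant share against all groups).** For every number of builders, Smooth has nonnegative payments, is budget-balanced, and has share $\sqrt2-1$. On regular instances it is $c$-resistant for every $c$.

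*Proof sketch.* The function $u$ integrates to 1, which gives budget balance. Its linear part pays a leading builder exactly $\sqrt2-1$ per unit of margin. What a group gains through its partner's block is at most the decrease of a potential $\Psi(W)$. The rates $\rho_k$ define a supporting linear function of $\Psi$, so the refunds forfeited in the rival blocks cover that decrease. Appendix A-B gives the full proof.

Rank and Smooth need only the $n+1$ candidate blocks and no counterfactual runs. Their integrals have closed forms, because $N$ is piecewise constant and $T_W$ is piecewise linear.

## VI. Discussion

**Scope of regularity.** Condition (1) allows bundles to compete arbitrarily. It can fail when one bundle creates value for another, and for heuristics that improve when an input is removed. We do not claim it for the concrete algorithms evaluated in [1]. Remark 2 bounds the effect of such failures on Split.

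**False bids and Sybil attacks.** We do not claim that the mechanisms are dominant-strategy truthful or Sybil-proof. Like the baseline refund of Boost+, they can refund a bundle that appears only in a losing block, which invites inflated bids.

Such refunds are forced whenever the reward is exactly $\alpha$ times the margin. If two single-bundle blocks have values 1 and $y<1$, the losing bundle needs a refund of at least $\alpha y$ to keep it from integrating with the winner. Theorem 2 bounds one searcher's gain from false bids under Split, but we have no corresponding bound for Rank or Smooth. Smooth also pays builders who copy others, so it would need a limit on submissions, such as the reputation system suggested in [1].

**Remaining gaps.** For $c\ge2$ and general $n$, we have not determined the exact constants in Table I. In particular, we do not know whether $\sqrt2-1$ is optimal against all groups.

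## VII. Related Work

**Integration and refunds.** The closest work is Boost+ [1], from which we take the architecture and the definition of integration. Flashbots operates a refund rule based on bundles' contributions, motivated in part by private searcher–builder deals [4]. Mamageishvili et al. [5] analyze marginal-contribution payments to searchers through the core, abstracting from the builder layer. Öz et al. [6] study builders who share transaction fees, with location as the strategic choice. We know of no earlier bounds on the share compatible with integration-resistance.

**Limits on paying block producers.** Chung and Shi [7] show that exact truthfulness together with resistance to miner–user side contracts forces zero miner revenue. Shi et al. [8] prove an analogue for builder fees in automated market makers. Those results concern manipulated bids. Ours show that manipulated *access* alone leaves room for a constant share.

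**Exclusive contracts and sabotage.** Segal [9] studies when exclusion and other forms of integration are profitable under random-order values such as the Shapley value. We instead optimize over payment rules. The idea that compressing rewards discourages sabotage goes back to Lazear [10].

**Techniques.** Averaging two prices is familiar from bargaining and auctions [11], [12]. Split's refunds follow the pattern of Groves payments [13], applied to the price in place of welfare. Accounting level by level resembles the airport cost-sharing rule [14]. The function $T_W$ was suggested by the threshold equation of sparsemax [15], and Lemma 1 uses the standard rearrangement (bathtub) inequality.

## VIII. Conclusions

For regular algorithms and fixed bids, integration-resistance need not stop at conflict-free bundles. Against one bundle, it costs builders exactly half of their guaranteed margin. Against large groups in a market with many builders, paying only the winner drives the share to zero, while paying losing builders keeps it at $\sqrt2-1$ or more.

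## Appendix A. Omitted Proofs

### A. Proof of Theorem 5

The share and the winner-only property hold by definition.

**Budget balance.** If $t<W_k$, then $N(t)\ge\pi(k)$, so $w_{N(t)}\le w_{\pi(k)}$. Hence every bundle has $r_i\le\sum_kw_{\pi(k)}p_{ik}$. Writing $W_{(h)}$ for the value of rank $h$, the total payout is at most
$$\alpha\,(W_{(1)}-W_{(2)})+\sum_{h=1}^{n+1}w_hW_{(h)}=2\alpha F+\sum_{h=3}^{n+1}w_hW_{(h)}\le F\sum_{h=1}^{n+1}w_h.$$
The last sum is at most $\alpha(1+n)$ and at most $\alpha(1+c)$, so it is at most 1.

**Two facts about the weights.** Summing the geometric series gives
$$\sum_{h>N}w_h=(c-1)\,w_N\qquad(N\ge2).\tag{4}$$
For integers $a\ge1$ and $e\ge0$, we also have
$$\sum_{h\ge a+e}w_h\ \ge\ (c-e)\,w_a+\alpha\,\mathbf 1[a=1].\tag{5}$$
If $a\ge2$, the left side is $c(1-1/c)^ew_a$, and Bernoulli's inequality applies. If $a=1$ and $e=0$, both sides equal $(c+1)\alpha$. If $a=1$ and $e\ge1$, the left side is $c(1-1/c)^{e-1}\alpha\ge(c-e+1)\alpha$. Here $0^0=1$.

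**Accounting by levels.** Let $C$ integrate with $j$, where $|C|\le c$. For $t\in[0,W_j)$, write $N=N(t)$ and $\tilde N=\tilde N(t)$, and define
$$Z=\{i\in C:\ t\ge W_j-p_{ij}\},\qquad z=|Z|,\qquad D=\{k:\ \tilde W_k\le t<W_k\}.$$
By regularity, $1\le\tilde N\le N$ and $|D|=N-\tilde N$. Also $j\notin D$.

After integration, members of $C$ pay only in block $j$. The margin of $j$ is the length of the set of levels $t\in[0,W_j)$ with exactly one block above them. Therefore
$$\tilde s_j-s_j+\sum_{i\in C}\tilde r_i=\int_0^{W_j}\Bigl(z\,w_{\tilde N}+\alpha\,\mathbf 1[\tilde N=1<N]\Bigr)dt.\tag{6}$$

From here on, "solo" and ranks refer to the original instance. Call a block $k\ne j$ *marked* if a solo member of $C$ pays in it. Let $K(t)$ be the sum of the following terms:

- for each $i\in Z$, the term $w_N$ if $i$ is solo, and $w_{\pi(j)}$ otherwise;
- for each $k\in D$, the term $w_N$ if $k$ is marked, and $w_{\pi(k)}$ otherwise.

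All these ranks are at most $N$, so each term is at least $w_N$. We claim that
$$\sum_{i\in C}r_i\ge\int_0^{W_j}K(t)\,dt.\tag{7}$$
Divide the refunds according to the block from which they arise. The part from block $j$ equals the integral of the terms for $Z$. For an unmarked block $k\ne j$, the part is $w_{\pi(k)}\sum_{i\in C}p_{ik}$, which is at least $w_{\pi(k)}(W_k-\tilde W_k)$ by (1).

For a marked block $k$, put $f(y)=\int_{W_k-y}^{W_k}w_{N(t)}\,dt$ on $[0,W_k]$. This function is nondecreasing and concave with $f(0)=0$, hence subadditive. Every member $i$ receives at least $f(p_{ik})$ from block $k$, so the group receives at least
$$f\Bigl(\sum_{i\in C}p_{ik}\Bigr)\ge f(W_k-\tilde W_k)=\int_{\tilde W_k}^{W_k}w_{N(t)}\,dt.$$
This proves (7).

**Comparison at one level.** By (6) and (7), it suffices to show, for each $t\in[0,W_j)$, that
$$z\,w_{\tilde N}+\alpha\,\mathbf 1[\tilde N=1<N]\le K(t).\tag{8}$$
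If $\tilde N=N$, this holds because $K(t)\ge z\,w_N$. Assume $\tilde N<N$.

Let $e$ be the number of marked blocks in $D$, and put $S=\sum_{h=\tilde N+e}^{N}w_h$. These blocks contain $e$ distinct solo members of $C$, none of which is in $Z$. So $z\le c-e$. We find $\bar z\le c-e$ such that
$$z\,w_{\tilde N}-K(t)\le\bar z\,w_{\tilde N}-(\bar z+e-1)\,w_N-S.\tag{9}$$

*Case 1: some member of $Z$ is not solo.* Its term and the terms of the unmarked blocks in $D$ use $N-\tilde N-e+1$ distinct ranks, all at most $N$. These terms sum to at least $S$. There are $z+e-1$ other terms, so $\bar z=z$ works.

*Case 2: all blocks in $D$ are marked.* Then $\tilde N+e=N$, so $S=w_N$. Since $K(t)\ge(z+e)w_N$, again $\bar z=z$ works.

*Case 3: neither holds.* Some unmarked block in $D$ loses value, so by (1) a member of $C$ pays in it. That member is not solo, and hence is not in $Z$. Thus $\bar z=z+1\le c-e$. The unmarked blocks in $D$ contribute at least $S-w_{\tilde N+e}\ge S-w_{\tilde N}$. The other $z+e$ terms are each at least $w_N$, which gives (9).

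The right side of (9) is nondecreasing in $\bar z$. Substituting $\bar z=c-e$ and applying (4) and (5), we obtain
$$z\,w_{\tilde N}-K(t)\le(c-e)\,w_{\tilde N}-\sum_{h\ge\tilde N+e}w_h\le-\alpha\,\mathbf 1[\tilde N=1].$$
This is (8). ∎

### B. Proof of Theorem 6

If $F=0$, all payments are zero and the claims are immediate. Assume $F>0$.

The functions $u$ and $\ell$ are positive and nonincreasing. Direct calculation gives
$$u\ge\ell,\qquad\int_0^\infty u=\beta(2+\sqrt2)=1,\tag{10}$$
$$u(\tau)-(1-\tau)\,\ell(\tau)=\beta\sqrt2=\sqrt2-1\qquad(0\le\tau\le1).\tag{11}$$
Define the potential
$$\Psi(W)=\int_0^\infty\bigl[u(0)-u(T_W(t))\bigr]\,dt.$$
It is finite because the integrand vanishes for $t\ge F$.

**Lemma 1.** Let $\rho_k$ be the rates at $W$. If $0\le V\le W$ coordinatewise, then
$$\Psi(W)-\Psi(V)\le\sum_k\rho_k\,(W_k-V_k).$$

*Proof.* Let $X=\{k:W_k>0\}\times[0,1]$, with Lebesgue measure on each interval, and write $|\cdot|$ for measure. Put $\phi(k,x)=T_W(xW_k)$.

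On $[0,F]$, the function $T_W$ decreases continuously and strictly from $|X|$ to 0. For $t\in[0,F]$, it follows that
$$\{\phi<T_W(t)\}=\{(k,x):xW_k>t\},$$
and this set has measure $T_W(t)$. So $\phi$ carries the measure on $X$ to Lebesgue measure on $[0,|X|]$. Since $\ell$ is nonincreasing, every measurable $E\subseteq X$ satisfies
$$\int_E\ell(\phi)\le\int_0^{|E|}\ell=u(0)-u(|E|),$$
with equality for $E=\{\phi<|E|\}$.

The set $E_t=\{(k,x)\in X:xV_k>t\}$ has measure $T_V(t)$. By Fubini's theorem,
$$\sum_k\rho_kV_k=\int_XxV_k\,\ell(\phi)=\int_0^\infty\Bigl(\int_{E_t}\ell(\phi)\Bigr)dt\le\Psi(V).$$
Equality holds when $V=W$. Subtracting the inequality for $V$ from the equality for $W$ proves the lemma. ∎

**Nonnegativity and share.** Refunds are nonnegative by definition. Substituting $t=xW_j$ in the definition of $\rho_j$ gives
$$s_j=\int_0^{W_j}\Bigl[u(T_W(t))-\frac t{W_j}\,\ell(T_W(t))\Bigr]dt.$$
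The integrand is nonnegative by (10). For $\max_{k\ne j}W_k\le t<W_j$, we have $T_W(t)=1-t/W_j$, so the integrand equals $\sqrt2-1$ by (11). Hence $s_j$ is at least $\sqrt2-1$ times the margin.

**Budget balance.** The same calculation for $k=0$ shows that $\rho_0W_0\le\int_0^{W_0}u(T_W(t))\,dt$. The total payout is therefore at most
$$\sum_{k=0}^n\int_0^{W_k}u(T_W(t))\,dt=\int_0^FN(t)\,u(T_W(t))\,dt.$$
Except at finitely many points, $-T_W'(t)=\sum_{k:W_k>t}1/W_k\ge N(t)/F$. Changing variables to $\tau=T_W(t)$ bounds the payout by $F\int_0^\infty u=F$.

**Resistance.** Let any set $C$ integrate with $j$. If $W_j=0$, the coalition receives nothing afterwards. Otherwise put $y=\sum_{i\in C}p_{ij}/W_j\in[0,1]$. Before integration, the coalition receives
$$G(W)+\sum_{k\ne j}\rho_k\sum_{i\in C}p_{ik},$$
where
$$G(W)=\int_0^{W_j}\Bigl[u(T_W(t))-(1-y)\,\frac t{W_j}\,\ell(T_W(t))\Bigr]dt.$$
Afterwards it receives $G(\tilde W)$, since $W_j$ and $y$ are unchanged and its bundles pay nothing in the other blocks.

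Regularity gives $\tilde W\le W$, so $T_{\tilde W}\le T_W$ pointwise. Consequently $u(T_{\tilde W})\ge u(T_W)$ and $\ell(T_{\tilde W})\ge\ell(T_W)$. Using these two inequalities, then Lemma 1, and finally (1), we obtain
$$\begin{aligned}G(\tilde W)-G(W)&\le\int_0^\infty\bigl[u(T_{\tilde W}(t))-u(T_W(t))\bigr]dt\\&=\Psi(W)-\Psi(\tilde W)\\&\le\sum_{k\ne j}\rho_k\,(W_k-\tilde W_k)\\&\le\sum_{k\ne j}\rho_k\sum_{i\in C}p_{ik}.\end{aligned}$$
The coalition's gain through block $j$ is at most the refunds it gives up in the other blocks. ∎
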